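# Determining the Regularity Radius of Interval Matrices with Comparable Radii and Few Eigenvector Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolev's method finds the regularity radius $r^*$ of an interval matrix when computed enclosures of certain eigenvectors have constant signs. We ask whether it is enough that the eigenvectors themselves have constant, but unknown, signs. Suppose that the radius matrix is positive with cross ratios at most $\kappa$, and that the right (or left) null vectors of the singular matrices at radius $(1+\delta)r^*$ meet at most $p$ orthants, where $0<\delta\le1$. A deterministic method is presented which, given $\delta$ and $p$, determines $r^*$ exactly in time $p^{O(\kappa^{15}\delta^{-8})}$ times a polynomial in the input length. The method does not verify the hypothesis on the orthants; if this fails, the output is an upper bound on $r^*$. For a small fixed $\delta$, no self-validating polynomial method covers the same class unless P = NP. For unrestricted radius matrices, constant signs do not lead to polynomial time unless NP = RP.

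**Keywords:** interval matrices, regularity radius, sign constancy, computational complexity

**AMS subject classifications:** 65G40, 15A60, 68Q25

## 1 Introduction

Let $A^c$ and $R\ge 0$ be rational $n\times n$ matrices. Inequalities and absolute values are taken entrywise, $e$ is the vector of ones, and $D_z$ is the diagonal matrix with diagonal $z$. Put $\mathbf A(r)=[A^c-rR,\,A^c+rR]$. The regularity radius is

$$r^*=\min\{r\ge0:\ \mathbf A(r)\text{ contains a singular matrix}\}.\tag{1.1}$$

Its computation is NP-hard even for $R=ee^T$ [14].

Kolev [11] obtains $1/r^*$ as the largest magnitude of a real eigenvalue of the problem

$$Bx=\mu A^cx,\qquad |B|\le R.\tag{1.2}$$

He fixes one component of the eigenvector, deletes one equation, and encloses the solution set of the remaining linear interval system. The same is done for left eigenvectors. If the enclosures have constant signs, possibly after repeated reduction, the extremal $B$ can be read off. The methods of Jansson and Rohn [9] and of Hartman and Hladík [7] also use an auxiliary linear interval system, and their cost is governed by the number of orthants met by its solution set.

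Such solution sets can be much larger than the set of actual eigenvectors. By the Oettli–Prager theorem [13], the real eigenvectors of (1.2) with real $|\mu|\ge1/r$ form the set

$$X(r)=\{x\ne0:\ |A^cx|\le rR|x|\}.\tag{1.3}$$

These are the null vectors of the singular members of $\mathbf A(r)$. Let $p_X(r)$ be the number of closed orthants that meet $X(r)$, and let $p_Y(r)$ be the same number for the transposed matrices. Thus $p_X(r)=2$ means that all these eigenvectors have nonzero components and, up to a factor $-1$, the same signs.

The question studied here is the following. *If $p_X(r)$ is small at some radius beyond $r^*$, is $r^*$ easy to compute?* Sign constancy of eigenvectors is a familiar hypothesis in Deif's treatment of the ordinary interval eigenvalue problem [6], where the signs are supplied by the center matrix. In (1.2) the center is $B=0$, and the difficulty is to locate the few relevant orthants.

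The answer depends on $R$. For $R>0$ let

$$\kappa=\max_{i,j,k,l}\frac{R_{ij}R_{kl}}{R_{il}R_{kj}},\tag{1.4}$$

so that $\kappa=1$ for equal radii and for every positive $R$ of rank one. We prove three results.

(i) Let $R>0$, and let $\delta\in(0,1]$ and $p\ge p_X((1+\delta)r^*)$ be given. For bounded $\kappa$ and fixed $\delta$, the radius $r^*$ can be computed exactly in time polynomial in $p$ and the input length (Theorem 4.1).

(ii) For equal radii, $p=2$ and a small fixed $\delta$, a method that must either return $r^*$ or report failure cannot achieve this unless P = NP (Theorem 5.1). Hence better enclosures would not be enough.

(iii) For unrestricted $R\ge0$, even constant left and right signs up to radius $n^{0.99}r^*$ do not give polynomial time unless NP = RP (Theorem 5.2).

The method builds on the exhaustive sampling of Arora, Karger and Karpinski [2]. The closest earlier use of that idea known to us is by Bilu, Daniely, Linial and Saks [4], who solve locally stable instances of Max-Cut exactly when the weights are dense or metric. No such condition is imposed here on $A^c$ or its inverse, and the signs need not be constant. The new step is to show that a bound on the number of sign patterns makes sampling work.

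Section 2 reduces the problem to finding an approximately correct sign vector, and Section 3 finds one. The algorithm is assembled in Section 4. Section 5 contains an example and the two negative results, and Section 6 some closing remarks.

## 2 Equivalent transformation

We assume that $A^c$ is nonsingular, since otherwise $r^*=0$, and write $M=(A^c)^{-1}$. Throughout Sections 2 to 4, $R>0$ and $0<\delta\le1$. We use the convention $\operatorname{sgn}0=1$.

Scaling the rows and columns of $A^c$ and $R$ by the same positive factors changes none of $r^*$, $p_X$, $p_Y$. Divide column $j$ by $R_{1j}$, and then each row by its largest radius. By (1.4), we may therefore assume

$$\kappa^{-1}ee^T\le R\le ee^T.\tag{2.1}$$

Let $\|M\|=\max\{\|Mt\|_1:\|t\|_\infty\le1\}$. For $R=ee^T$ the regularity radius is $1/\|M\|$ [14], so

$$1/\|M\|\le r^*\le\kappa/\|M\|.\tag{2.2}$$

Fix $x^*\in X(r^*)$ with $\|x^*\|_1=1$.

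**Lemma 2.1** *If $\|\xi-|x^*|\|_1\le\delta/(4\kappa)$, then $R\xi>0$ and $|A^cx^*|\le(1+\delta/2)r^*R\xi$.*

*Proof:* By (2.1), $R|x^*|\ge e/\kappa$, and hence

$$R\xi\ge R|x^*|-\frac{\delta}{4\kappa}e\ge(1-\delta/4)R|x^*|.$$

Now use $|A^cx^*|\le r^*R|x^*|$ and $(1-\delta/4)(1+\delta/2)\ge1$. □

Let $\Gamma(r)$ be the graph whose vertices are the sign vectors of the closed orthants meeting $X(r)$, two of them being adjacent if they differ in one position. This is the analogue of Jansson's graph [8]. A vector $z$ is a vertex if and only if the linear system

$$D_zx\ge0,\qquad z^Tx=1,\qquad |A^cx|\le rRD_zx\tag{2.3}$$

is solvable. Call a sign vector $z$ *good* if $\|D_zx^*-|x^*|\|_1\le\delta/(4\kappa)$.

**Lemma 2.2** *Let $z$ be good and $r\ge(1+\delta/2)r^*$. Then the linear system*

$$|A^cx|\le rRD_zx,\qquad e^TRD_zx=1\tag{2.4}$$

*is solvable. For every solution $x$, the vectors $\operatorname{sgn}x$ and $\operatorname{sgn}x^*$ lie in the same component of $\Gamma(r)$.*

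*Proof:* By Lemma 2.1 with $\xi=D_zx^*$, a positive multiple of $x^*$ solves (2.4). The solution set is convex, and it lies in $X(r)$ because $D_zx\le|x|$.

The orthants containing a given point of $X(r)$ form a subcube, which is connected in $\Gamma(r)$. Hence the components of $\Gamma(r)$ divide $X(r)$ into finitely many disjoint, relatively closed parts. A convex subset lies in one of them. □

To compute a number *exactly* will mean to find its minimal polynomial and an isolating interval.

**Lemma 2.3** *For a nonempty list $Z$ of sign vectors, let $r_Z$ be the least $r$ for which (2.3) is solvable for some $z\in Z$. Then $r_Z\ge r^*$, with equality if $\operatorname{sgn}x^*\in Z$. The number $r_Z$ can be computed exactly in time polynomial in $|Z|$ and the input length.*

*Proof:* The first assertion follows from (1.3). Solvability of (2.3) is monotone in $r$, fails at $r=0$, and holds at $r=\kappa\max|A^c_{ij}|$. Bisection with linear programming therefore yields any polynomial number of digits of $r_Z$.

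A bounded polyhedron is nonempty if and only if it has a vertex. By Cramer's rule, solvability of (2.3) thus depends only on the signs of the minors of its augmented matrix. Consequently, $r_Z$ is a root of a minor that does not vanish identically. This is a polynomial in $r$ of degree at most $n+1$, with coefficients of polynomial length. The minimal polynomial of such a number can be recovered from polynomially many digits in polynomial time [10]. □

It remains to produce a short list containing a good sign vector.

## 3 Determination of a good sign vector

In this section we make the following assumption.

**Assumption 3.1.** An integer $p\ge2$ is given such that $p_X((1+\delta)r^*)\le p$.

### 3.1 Outline of the method

The vector $x^*=M(A^cx^*)$ is a combination of all the columns of $M$. We try to reproduce most of its signs from $O(\log p)$ sampled columns, whose coefficients can be enumerated. Large entries of $M$ are truncated to control the variance.

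Truncation and sampling can spoil the sign of a component. It will be shown that this is a danger only for components which can be reversed by a small change of $A^cx^*$. If many components could be reversed, the changes could be superposed, and more than $p$ sign patterns would appear.

### 3.2 Forming the list of candidates

For a probability vector $\beta$, put $\|t\|_\beta^2=\sum_j\beta_jt_j^2$. Grothendieck's factorization theorem gives probability vectors $\alpha,\beta^0$ with

$$|y^TMt|\le\omega^0\|y\|_\alpha\|t\|_{\beta^0}\quad\text{for all }y,t,\tag{3.1}$$

where $\omega^0\le1.79\|M\|$. Nearly optimal weights are found by semidefinite programming; see [1] and [15, Theorem 5.3 and Section 5.3]. In particular, positive rational $\alpha,\beta^0,\omega^0$ satisfying (3.1) and $\omega^0\le2\|M\|$ can be computed in polynomial time.

We use the constants

$$K=4\kappa,\qquad \varepsilon=\frac{\delta}{24\kappa},\qquad \eta=\frac{\varepsilon}{256K},\qquad m=\lceil\log_2p\rceil+3,\tag{3.2a}$$

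$$\rho=\frac{\varepsilon\eta^2}{200m},\qquad L=\frac{75K^3}{\rho\varepsilon^2},\qquad s=\left\lceil\frac{25KL}{\eta\varepsilon^2}\right\rceil.\tag{3.2b}$$

Note that $s=O(\kappa^{15}\delta^{-8}\log p)$. To *truncate* a number to an interval means to replace it by the nearest point of that interval.

**Procedure 3.1** (for listing candidates).

1. Compute $\alpha,\beta^0,\omega^0$. Let $q$ be the least prime not below $\max(2n,s)$. Choose a probability vector $\beta\ge\beta^0/2$ whose components are multiples of $1/q$. This is possible since $\sum_j\lceil q\beta^0_j/2\rceil\le q$.
2. Put $\omega=2\omega^0$ and $\lambda=L\omega$. Let $\tilde M_{ij}$ be $M_{ij}$ truncated to $[-\lambda\alpha_i\beta_j,\lambda\alpha_i\beta_j]$.
3. Fix a map $\iota:\mathbb Z_q\to\{1,\dots,n\}$ taking each value $j$ exactly $q\beta_j$ times.
4. For every $b,c\in\mathbb Z_q$ and $\sigma\in\{-1,0,1\}^s$, put $j_l=\iota(b+cl)$ and list the vector $\operatorname{sgn}f$, where
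$$f_i=\frac1s\sum_{l=1}^s\sigma_l\,\tilde M_{ij_l}/\beta_{j_l}.\tag{3.3}$$

The list has at most $q^23^s$ members. From (3.1) we have $\|M\|\le\omega\le4\|M\|$ and

$$\|Mt\|_1\le\Big(\sum_i(Mt)_i^2/\alpha_i\Big)^{1/2}\le\omega\|t\|_\beta.\tag{3.4}$$

### 3.3 Components that can be reversed

The constructions of this subsection are used only in the analysis.

Dividing $A^c$ by $r^*$, with the corresponding change of $\omega$, leaves the list unchanged. Changing the sign of a row of $A^c$ permutes the vectors (3.3). Changing the sign of a column reverses one component in $x^*$ and in all these vectors. Writing $x=x^*$ and $a=A^cx$, we may therefore assume in the rest of Section 3 that

$$r^*=1,\quad x\ge0,\quad e^Tx=1,\quad 0\le a\le e,\quad x=Ma,\quad \omega\le K.\tag{3.5}$$

The last inequality comes from (2.2).

Put $h_{ij}=M_{ij}/(\lambda\alpha_i\beta_j)$, and let $\psi_{ij}$ be $h_{ij}$ truncated to $[-\eta,1]$. Then

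$$h_{ij}\psi_{ij}\ge\psi_{ij}^2,\qquad h_{ij}\psi_{ij}\ge\eta\min(h_{ij}^2,1).\tag{3.6}$$

For a set $J$ of columns, define

$$H_i(J)=\sum_{j\in J}M_{ij}a_j\psi_{ij}=\lambda\alpha_i\sum_{j\in J}\beta_ja_jh_{ij}\psi_{ij}.\tag{3.7}$$

All terms are nonnegative, so $H_i(J)$ is nondecreasing in $J$.

Split each positive $x_i$ into finitely many *pieces* of mass at most $\rho/4$; they are said to belong to row $i$. Give each column a load $\ell_j$, initially zero, and process the pieces in any order. When a piece of row $i$ is processed, let $J=\{j:\ell_j<\rho\}$.

- If $H_i(J)<\frac45x_i$, the piece is *rejected*.
- Otherwise it is *selected* and receives the vector $w$ with $w_j=\theta\psi_{ij}$ for $j\in J$ and $w_j=0$ elsewhere. Here $\theta=3x_i/(2H_i(J))\le15/8$. Each $\ell_j$ is then increased by $w_j^2$ times the mass of the piece.

For a selected piece of row $i$,

$$-2\eta\le w_j\le\tfrac{15}8,\qquad M_{ij}w_j\ge0,\qquad \sum_jM_{ij}a_jw_j=\tfrac32x_i.\tag{3.8}$$

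A load grows by at most $\rho$ at a time and stops growing once it reaches $\rho$. The final loads thus satisfy $\ell_j\le2\rho$. Let $F$ be the set of columns with final load at least $\rho$, and let $a_F$ agree with $a$ on $F$ and vanish elsewhere.

**Lemma 3.1** $\|Ma_F\|_1\le\varepsilon/5$.

*Proof:* By (3.6) and (3.7), a selected piece of row $i$ has

$$\sum_j\beta_ja_jw_j^2\le\frac{\theta^2H_i(J)}{\lambda\alpha_i}\le\frac{3x_i}{\lambda\alpha_i}.$$

Multiply by the masses and sum. Using $a_j^2\le a_j$, and (3.4) with $t=a$, we get

$$\rho\|a_F\|_\beta^2\le\sum_j\beta_ja_j\ell_j\le\frac3\lambda\sum_i\frac{x_i^2}{\alpha_i}\le\frac{3\omega^2}{\lambda}\le\frac{3K}L.$$

By (3.4) again, $\|Ma_F\|_1\le(3K^3/(L\rho))^{1/2}=\varepsilon/5$. □

The next lemma is the only place in this section where the bound on $p_X$ is used.

**Lemma 3.2** *If Assumption 3.1 holds, the total mass $\nu$ of the selected pieces is at most $\varepsilon$.*

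*Proof:* Suppose that $\nu>\varepsilon$. Draw $m$ selected pieces independently, with probabilities proportional to their masses. Denote their rows by $i_1,\dots,i_m$ and their vectors by $w^1,\dots,w^m$. Each draw belongs to row $i$ with probability at most $x_i/\varepsilon$. Put

$$g=\sum_{l=1}^m(w^l-\mathbb Ew^l),\qquad g'=g-w^1.$$

The vector $g'$ is independent of the first draw. Since $\mathbb E(w^l_j)^2=\ell_j/\nu\le2\rho/\varepsilon$, we have

$$\mathbb Eg_j^2,\ \mathbb E(g'_j)^2\le2m\rho/\varepsilon=\eta^2/100.\tag{3.9}$$

Let $\tau_j$ and $\tau'_j$ be $1-3\eta-g_j$ and $1-3\eta-g'_j$ truncated to $[-1,1]$. Define $u=MD_\tau a$ and $u'=MD_{\tau'}a$. We have $|\tau_j-1|\le3\eta+|g_j|$, and similarly for $\tau'$. Hence (3.4) and (3.9) give

$$\mathbb E\|u-x\|_1,\ \mathbb E\|u'-x\|_1\le4K\eta=\varepsilon/64.\tag{3.10}$$

We first show that, although $u$ is close to $x$,

$$\Pr(u_{i_1}\ge0)\le1/8.\tag{3.11}$$

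The rows with $u'_i>\frac54x_i$ have total mass at most $4\|u'-x\|_1$. Since $i_1$ is independent of $u'$, (3.10) shows that $i_1$ is such a row with probability at most $1/16$.

Now write $i=i_1$ and $w=w^1$. Truncation is monotone, so by (3.8) each term of

$$u'_i-u_i=\sum_jM_{ij}a_j(\tau'_j-\tau_j)$$

is nonnegative. If $|g'_j|\le\eta$, then neither $\tau_j$ nor $\tau'_j$ is affected by truncation, because of (3.8) and $\eta\le1/32$. In that case $\tau'_j-\tau_j=w_j$. Consequently,

$$u'_i-u_i\ge\tfrac32x_i-T,\qquad T=\sum_{j:\,|g'_j|>\eta}M_{ij}a_jw_j.$$

Given the first draw, (3.9) shows that $T$ has expectation at most $\frac32x_i/100$. Thus $\Pr(T\ge x_i/4)\le6/100$. If $u'_i\le\frac54x_i$ and $T<x_i/4$, then $u_i<0$. As $1/16+6/100<1/8$, this proves (3.11).

By symmetry, (3.11) holds for every draw. Markov's inequality, applied to (3.10) and to the number of draws with $u_{i_l}\ge0$, shows that with probability at least $1-\frac12-\frac14=\frac14$,

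$$\|u-x\|_1\le\varepsilon/32\quad\text{and}\quad u_{i_l}<0\text{ for at least }m/2\text{ indices }l.\tag{3.12}$$

Assume (3.12). Then $u\neq0$ and $|A^cu|\le a$, so Lemma 2.1 with $\xi=|u|$ gives $u\in X(1+\delta)$. By Assumption 3.1, the set $S=\{i:u_i<0\}$ belongs to a fixed family of at most $p$ sets. Moreover, $\sum_{i\in S}x_i\le\varepsilon/32$.

A fixed set of this mass receives each draw with probability at most $1/32$. It receives at least half of the draws with probability at most $2^m32^{-m/2}\le2^{-m}$. Therefore (3.12) has probability at most $p2^{-m}\le1/8$, a contradiction. □

**Remark 3.1.** The last step is the counting argument known in learning theory as Occam's razor [5]. A small family of sign patterns cannot single out a random sample of rows.

### 3.4 Main result

**Theorem 3.1** *If $R$ satisfies (2.1) and Assumption 3.1 holds, then Procedure 3.1 lists a good sign vector.*

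*Proof:* Let $J$ be the complement of $F$, and let $G$ be the set of rows having a rejected piece. By Lemma 3.2, $\sum_{i\notin G}x_i\le\varepsilon$. Since the loads only increase, $H_i(J)<\frac45x_i$ for $i\in G$.

Choose $b,c$ uniformly at random. As $s\le q$ and $q$ is prime, $j_1,\dots,j_s$ are pairwise independent with distribution $\beta$. Given these indices, choose the $\sigma_l\in\{0,1\}$ independently. Take $\sigma_l=1$ with probability $a_{j_l}$ if $j_l\in J$, and $\sigma_l=0$ if $j_l\in F$. The terms of (3.3) are then pairwise independent, and

$$\varphi_i:=\mathbb Ef_i=\sum_{j\in J}\tilde M_{ij}a_j.$$

We have $M_{ij}-\tilde M_{ij}\le M_{ij}\psi_{ij}$. Indeed, the right side is nonnegative, and the left side is positive only if $h_{ij}>1$, in which case $\psi_{ij}=1$. Hence, for $i\in G$,

$$\varphi_i\ge x_i-(Ma_F)_i-H_i(J)\ge\tfrac15x_i-|(Ma_F)_i|.\tag{3.13}$$

By (3.6) and (3.7), for $i\in G$,

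$$\operatorname{Var}f_i\le\frac{\lambda^2\alpha_i^2}s\sum_{j\in J}\beta_ja_j\min(h_{ij}^2,1)\le\frac{\lambda\alpha_iH_i(J)}{\eta s}\le\frac{KL}{\eta s}\alpha_ix_i\le\frac{\varepsilon^2}{25}\alpha_ix_i.$$

Since $\sum_i\sqrt{\alpha_ix_i}\le1$, some choice of $b,c,\sigma$ gives $\sum_{i\in G}|f_i-\varphi_i|\le\varepsilon/5$.

For this choice, (3.13) shows that every $i\in G$ with $f_i\le0$ satisfies $x_i\le5|f_i-\varphi_i|+5|(Ma_F)_i|$. Using Lemma 3.1 and adding the rows outside $G$, we obtain

$$\sum_{i:\,f_i\le0}x_i\le3\varepsilon.$$

Thus $z=\operatorname{sgn}f$ has $\|D_zx-x\|_1\le6\varepsilon=\delta/(4\kappa)$, whichever signs are given to the zero components of $f$. □

## 4 Algorithm

**Algorithm 4.1.** The input consists of rational $A^c$, $R>0$, $\delta\in(0,1]$ and an integer $p\ge2$.

0. If $A^c$ is singular, return $0$. Otherwise compute $\kappa$, scale the data to obtain (2.1), and set $Z=\{e\}$.
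1. Run Procedure 3.1.
2. For each listed $z$ and each $r=k\delta/(2\omega)$, $k=1,\dots,\lceil16\kappa/\delta\rceil$, try to solve (2.4).
3. Whenever a solution $x$ is found, search $\Gamma(r)$ from $\operatorname{sgn}x$, testing neighbors by (2.3). Stop when the component is exhausted or $p$ vertices have been found. Add these vertices to $Z$.
4. Compute $r_Z$ by Lemma 2.3.
5. Repeat Steps 0 to 4 for the transposed matrices, and return the smaller value $\bar r$.

**Theorem 4.1** *Let $R>0$, with $\kappa$ given by (1.4). Algorithm 4.1 runs in time $p^{O(\kappa^{15}\delta^{-8})}$ times a fixed polynomial in the input length, and always returns $\bar r\ge r^*$. If*

$$\min\{p_X((1+\delta)r^*),\ p_Y((1+\delta)r^*)\}\le p,$$

*then $\bar r=r^*$.*

*Proof:* Step 2 treats at most $q^23^s\lceil16\kappa/\delta\rceil$ pairs $(z,r)$, each requiring $O(np)$ linear programs. The time bound follows from (3.2) and Lemma 2.3, which also gives $\bar r\ge r^*$.

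Because of Step 5, we may suppose that Assumption 3.1 holds. By Theorem 3.1, some listed $z$ is good. By (2.2), $1/\omega\le r^*\le4\kappa/\omega$, so one of the radii in Step 2 lies in $[(1+\delta/2)r^*,(1+\delta)r^*]$.

For this pair, Lemma 2.2 shows that the search starts in the component of $\operatorname{sgn}x^*$. That component has at most $p$ vertices, so all of them enter $Z$. Hence $r_Z=r^*$. □

**Remark 4.1.** For $R=ee^T$ the theorem concerns the norm $\|M\|$ of an arbitrary nonsingular rational matrix. Suppose that the vectors $Mt$ with $\|t\|_\infty\le1$ and $\|Mt\|_1\ge\|M\|/(1+\delta)$ meet at most $p$ closed orthants. Then $\|M\|$ is computed exactly in time $p^{O(\delta^{-8})}$ times a polynomial.

## 5 Examples and limitations

The first two examples have equal radii. Put $P=ee^T/n$ and $\langle x\rangle=\|x\|_1/n$, and let $\bar t$ denote the mean of the components of $t$.

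**Lemma 5.1** *Let $\theta,v>0$, and let $W$ be symmetric, with absolute row sums at most $1$ and $We=-\theta e$. Suppose that $M=(v+\theta)P+W$ is nonsingular. Suppose also that, for some $0<v_1<v$,*

$$(1-u)\langle Wt\rangle+u(1-\theta|\bar t|)\le v_1\tag{5.1}$$

*whenever $\|t\|_\infty\le1$ and $u:=(v+\theta)|\bar t|\le1$. Then $A^c=M^{-1}$, $R=P$ has $r^*=1/v$, and $p_X(r)=p_Y(r)=2$ for $1/v\le r<1/v_1$.*

*Proof:* The set $X(r)$ consists of the positive multiples of the vectors $Mt$ with $\|t\|_\infty=1$ and $\langle Mt\rangle\ge1/r$. Replacing $t$ by $-t$ if necessary, let $\bar t\ge0$, so that $Mt=ue+Wt$.

If $u>1$, then $Mt>0$ and $\langle Mt\rangle=v\bar t\le v$. If $u\le1$, convexity in $u$ gives $|u+\xi|\le(1-u)|\xi|+u(1+\xi)$ for $|\xi|\le1$. Averaging over $\xi=(Wt)_i$ yields $\langle Mt\rangle\le v_1$. Since $Me=ve$ and $M$ is symmetric, the assertions follow. □

**Example 1.** Let $n\ge100$, $A^c=\frac53P-I$ and $R=P$. Lemma 5.1 applies with $W=-I$, $\theta=1$, $v=\frac32$ and $v_1=1$. Hence $r^*=\frac23$, and the eigenvectors have constant signs for $r^*\le r<\frac32r^*$.

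Nevertheless, for *every* $b\ne0$, the solution set of the regular system $\mathbf A(0.65)x=b$ meets at least $2^{\lfloor n/100\rfloor}$ orthants. To see this, scale $b$ so that $x^0=Mb$ has $\langle x^0\rangle=1$. By [13], $x=x^0+d$ is a solution provided that

$$\|\tfrac53\bar de-d\|_\infty\le0.65\,(1-\langle d\rangle).\tag{5.2}$$

At least $n/11$ components of $x^0$ have magnitude at most $1.1$. After replacing $b$ by $-b$ if necessary, there is a set $S$ of $\lfloor n/100\rfloor$ indices on which the components either all lie in $[-0.55,0.55]$ or all lie in $[0.55,1.1]$. Put $d=-x^0$ on $S$.

- In the first case put $d=0$ elsewhere. The left side of (5.2) is at most $0.56$, and $\langle d\rangle\le0.0055$.
- In the second case put $d=-0.475$ elsewhere. The left side is at most $0.33$, and $\langle d\rangle\le0.482$.

In both cases (5.2) holds and $x$ vanishes on $S$, which proves the claim. The orthant searches of [7, 9] thus face exponentially many orthants, whatever right-hand side is chosen.

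If $b$ is a multiple of the $k$th unit vector, then $|x^0_k|>1.1$, so $k\notin S$ and $x_k\ne0$. The vector $x/x_k$ then solves the reduced system of [11], with equation $k$ deleted, at every radius $r\ge r^*$. By permuting the other indices, we see that every component of every enclosure of that system contains zero.

**Example 2.** The next family shows that this difficulty is shared by all methods which validate their answers.

**Theorem 5.1** *There is a constant $\delta_0>0$ such that, for interval matrices with equal radii, it is NP-hard to distinguish between the cases*

*(a) $r^*=1$ and $p_X(1+\delta_0)=p_Y(1+\delta_0)=2$;*

*(b) $r^*<1$.*

*Hence, unless P = NP, no polynomial algorithm that always returns either $r^*$ or a failure message succeeds on all matrices of type (a).*

*Proof:* For a cubic graph, let $2d$ be the least fraction of edges left uncut by a cut. There are constants $0<d_0<d_1$ for which it is NP-hard to distinguish $d\le d_0$ from $d\ge d_1$ [3].

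Replace a graph on $n_0$ vertices by six copies of it together with $kn_0$ copies of $K_{3,3}$. This divides $d$ by $k+1$ and produces a maximum cut with equal sides. Taking a large constant $k$, we may assume $d_0<d_1-\frac34d_1^2$. Fix a rational $v$ with

$$v_1:=1-d_1+\tfrac34d_1^2<v<1-d_0.$$

Let $Q$ be the Laplacian of the resulting graph, and put $W=-\frac12(I+Q/6)$ and $\theta=\frac12$. The absolute row sums of $W$ equal $1$, and $We=-e/2$. Since $-W$ is positive definite,

$$\max_{\|t\|_\infty\le1}\langle Wt\rangle=\max_{z\in\{\pm1\}^n}\frac{-z^TWz}n=1-d.$$

The matrix $M=(v+\frac12)P+W$ has $Me=ve$ and agrees with $W$ on $e^\perp$, so it is nonsingular.

If $d\le d_0$, the sign vector $z$ of a maximum cut with equal sides gives $\langle Mz\rangle=\langle Wz\rangle=1-d>v$.

If $d\ge d_1$, we use $|\bar t|\ge2u/3$ to bound the left side of (5.1) by

$$1-d_1+ud_1-u^2/3\le v_1,$$

and Lemma 5.1 applies.

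Thus $A^c=vM^{-1}$, $R=P$ is of type (b) in the first case and of type (a) in the second, for any fixed $0<\delta_0<v/v_1-1$. □

There is no conflict with Theorem 4.1. On a matrix of type (b) the hypothesis of that theorem may fail, and Algorithm 4.1 may still return $1$.

**Example 3.** The last family shows that some restriction on $R$ is necessary.

**Theorem 5.2** *Fix $0<\gamma<1$. Unless NP = RP, no polynomial algorithm computes $r^*$ exactly for all rational interval matrices with $R\ge0$ and $0<r^*<\infty$ that satisfy $p_X(N^\gamma r^*)=p_Y(N^\gamma r^*)=2$, where $N$ is the order of the matrix.*

*Proof:* Take a connected graph with $n\ge2$ vertices and $E$ edges. Give the edges independent uniform weights from $\{4E^2+1,\dots,4E^2+4E\}$. A heaviest cut is then a maximum cut of the unweighted graph. By the isolation lemma [12], it is unique with probability at least $3/4$. Assume that it is, and let $z^*$ be its sign vector with $z^*_1=1$.

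Let $Q^0$ be the weighted Laplacian and $m^*=z^{*T}Q^0z^*$. Since $Q^0$ is integral and positive semidefinite, $y^TQ^0z\le m^*-1$ for all pairs of sign vectors other than $\pm(z^*,z^*)$. Let $Q^j$ be $Q^0$ with $1/8$ added in position $(j,1)$. Let $Q$ be any of $Q^0,\dots,Q^n$, and put $c=m^*-1/4$.

*Signs near the maximum.* Suppose that $\theta,\theta'\in[-1,1]^n$, $\theta_1=1$ and $\theta'^TQ\theta\ge c$. Round all coordinates independently to $\pm1$, preserving their means. The rounded value is at most $m^*+1/8$ at $(z^*,z^*)$ and at most $m^*-7/8$ otherwise. So $(z^*,z^*)$ has probability at least $5/8$, and therefore

$$z^*_i\theta'_i>0,\qquad z^*_j\theta_j>0\qquad\text{for all }i,j.\tag{5.3}$$

In particular, replacing any free coordinate by zero must bring the value below $c$. Hence

$$z^*_i(Q\theta)_i>0\ \text{ for all }i,\qquad z^*_j(Q^T\theta')_j>0\ \text{ for }j\ge2.\tag{5.4}$$

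*Chains.* A chain with input $t$ has unknowns $\xi_0,\dots,\xi_k$ and equations

$$\xi_k+\xi_0-t=0,\qquad g_l\xi_l-h_l\xi_{l-1}=0\quad(l=1,\dots,k).\tag{5.5}$$

The coefficients $g_l,h_l$ have center $1$ and radius $1$. The output of the chain is $\xi_k-\xi_0$.

At radius $r<1$, all $\xi_l$ are positive multiples of $t$. The output is $\theta t$, where $\theta=(\pi-1)/(\pi+1)$ and $\pi=\prod_lh_l/g_l$. The gain $\theta$ ranges over $[-\vartheta(r),\vartheta(r)]$, where

$$\vartheta(r)=\tanh(k\operatorname{artanh}r),\qquad 1-2\exp(-2kr)\le\vartheta(r)<1.\tag{5.6}$$

Consider also a vanishing linear combination of the equations of a system containing the chain. Let $y_0,\dots,y_k$ be the multipliers of (5.5). Suppose that the other equations involve the chain only through its output, with total coefficient $-b$. Then

$$y_0+y_kg_k=b,\qquad y_1h_1-y_0=b,\qquad y_lg_l=y_{l+1}h_{l+1}\quad(0<l<k).$$

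It follows that $y_0=\theta b$ and that $y_1,\dots,y_k$ are positive multiples of $b$.

*The matrix.* Introduce an unknown $t_1$. For $j=2,\dots,n$, let $t_j$ denote the output of a chain with input $t_1$ and gain $\theta_j$. For $i=1,\dots,n$, add a chain with input $(Qt)_i$ and gain $\theta'_i$. The last equation states that $ct_1$ minus the sum of the outputs of these $n$ chains is zero. All coefficients except the $g_l,h_l$ have radius zero. The system is square, of order $N=(2n-1)(k+1)+1$.

For $r<1$, a member of $\mathbf A(r)$ is singular if and only if $\theta'^TQ\theta=c$, with $\theta_1=1$. Its right null vector is determined by $t_1$, and its left null vector by the multiplier of the last equation. Normalize both of these to $1$. By the description of the chains, all remaining signs are determined by those of $\theta$, $\theta'$, $Q\theta$ and $(Q^T\theta')_j$, $j\ge2$. By (5.3) and (5.4),

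$$p_X(r)=p_Y(r)=2\qquad\text{for }r^*\le r<1.$$

Let $T=\sum_{ij}|Q_{ij}|$, which is polynomial in $n$. Giving all gains the magnitude $\vartheta(r)$ and the signs $z^*$ yields a value of at least $m^*-\frac18-2T(1-\vartheta(r))$. Zero gains yield the value $0$. By (5.6), for large $k$,

$$0<r^*\le\frac{\ln(32T)}{2k}.$$

Hence $N^\gamma r^*<1$ for a suitable $k$ polynomial in $n$, and the hypothesis of the theorem is met.

*Recovering the cut.* Let $r^*_j$ be the radius belonging to $Q^j$. The bilinear forms of $Q^j$ and $Q^0$ differ by $\theta'_j/8$. If $z^*_j=1$, then by (5.3) the form of $Q^j$ exceeds $c$ somewhere at radius $r^*_0$, so $r^*_j<r^*_0$. If $z^*_j=-1$, the same argument with the roles exchanged gives $r^*_0<r^*_j$. Thus $n+1$ radii determine $z^*$.

The integer $m^*$ is unknown but polynomially bounded. We try all its possible values, cut off runs that exceed the time bound, and keep the best cut obtained. This finds a maximum cut with probability at least $3/4$, so NP = RP. □

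## 6 Concluding remarks

For positive radius matrices with bounded cross ratios, the regularity radius can be found in time polynomial in the input length and in a given bound on the number of eigenvector sign patterns at radius $(1+\delta)r^*$, for any fixed $\delta>0$. Only one of the two families of eigenvectors is needed. The extremal eigenvalue need not be simple, and no reduced matrix has to be regular.

The method does not replace those of [7, 9, 11], which accept arbitrary radius matrices and validate their results. Theorems 5.1 and 5.2 show that, under the usual complexity assumptions, neither feature can be retained in general when only the signs of the eigenvectors are restricted.

The constants in (3.2) are far too large for numerical use, and no attempt has been made to optimize them. The correct dependence of the exponent on $\delta$ and $\kappa$ remains open, as does the question of which radius matrices with zero entries admit a similar theorem.
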